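\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\wtd{\widetilde}
\def\what{\widehat}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ufd}{ufd}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Optimal Orders of Convergence for Tucker Decomposition\\ with Core Singular Values Bounded Below}
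\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of the higher-order orthogonal iteration (HOOI) and of the alternating subspace iteration (ASI) is dominated by accesses to the full tensor. We determine how many accesses any randomized method needs, in the worst case, to come within $\epsilon$ of the globally optimal Tucker approximation error. The number $m\ge3$ of modes and an admissible core size are fixed, the tensor has norm at most one, and the nonzero singular values of an optimal core are at least a small constant. No spectral gap, nondegeneracy, uniqueness, or initial guess is assumed. Arithmetic between accesses is not counted.

First, let an access be a mode-multiplication by $K$ vectors, with $K$ between a fixed power of $\log(1/\epsilon)$ and $1/\epsilon$. Then $\log_\rho\log_K(1/\epsilon)+O(1)$ accesses are necessary and sufficient, where $\rho^m=1+\rho+\cdots+\rho^{m-2}$. For three modes the optimal order $\rho$ is the plastic number $1.3247\ldots$. Second, let an access be a pass over an $n\times\cdots\times n$ tensor in storage order with $n^\alpha$ bits of memory, where $p<\alpha<p+1\le m$ for an integer $p\ge1$, and let $\exp(-n^c)\le\epsilon\le1/n$ for a small $c>0$. The optimal number of passes is then $\Theta(\log_n(1/\epsilon))$ if $p=1$ and $\log_p\log_n(1/\epsilon)+O(1)$ if $p\ge2$.
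\end{abstract}

{\scriptsize\tableofcontents}

\section{Introduction}\label{sec:intro}
The Tucker decomposition (TD) compresses a multi-way array into a small core and one thin matrix for each mode \cite{koba:2009}. With three or more modes, an optimal TD is normally computed by iteration, and every iterative step returns to the full array. The goal of this paper is to find out how fast any such iteration can converge. We work with complex tensors. All results hold over the real numbers too, with the same proofs.

Let $B\in\bbC^{n\times\cdots\times n}$ have $m\ge3$ modes; unequal sizes can be padded with zeros. We write $B_{\ufd,\ell}\in\bbC^{n\times n^{m-1}}$ for its $\ell$th unfolding matrix, and define the $\ell$th mode-multiplication by $(B\times_\ell X)_{\ufd,\ell}=XB_{\ufd,\ell}$. Let $\STM{k}{n}=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\}$. Given $k_1,\ldots,k_m$, a {\em best approximation\/} of $B$ is a tensor
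\begin{equation}\label{eq:hatB}
\what B=T\times_1P_1\cdots\times_mP_m,\qquad T\in\bbC^{k_1\times\cdots\times k_m},\quad P_\ell\in\STM{k_\ell}{n},
\end{equation}
that minimizes $\|B-\what B\|_{\F}$.

The standard methods are the higher-order orthogonal iteration (HOOI) \cite{dldv:2000b} and the alternating subspace iteration (ASI) \cite{krdl:1980}. Xu \cite{xu:2018}, for HOOI, and Li, Wang, and Yang \cite{liwy:2026}, for both, proved convergence to stationary points under conditions that include a spectral gap or a rank condition at an accumulation point. The latter authors also observe that the multiplications with $B$ dominate the cost of both methods, and that a product $B\times_\ell P_\ell^{\HH}$ can be kept and shared by consecutive steps. Their observations suggest two questions. How many such products does an optimal TD require, if the best possible use is made of them? How much of the attainable speed is owed to the memory that holds them?

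We answer both for tensors with $\|B\|_{\F}\le1$ that have an optimal core whose unfoldings have no singular value in $(0,\sigma)$, where $\sigma>0$ is a small constant. The core size is fixed and satisfies $k_\ell\le\prod_{i\ne\ell}k_i$. The task is to come within $\epsilon$ of the {\em globally\/} optimal error, and only accesses to $B$ are charged. Theorem~\ref{thm:main} gives the following worst-case counts.
\begin{enumerate}[(1)]
\item With mode-multiplications by $K$ vectors, where $C\log^d(1/\epsilon)\le K\le1/\epsilon$ for certain constants $C$ and $d$, the optimal count is $\log_\rho\log_K(1/\epsilon)+O(1)$. Here $\rho=\rho_m$ is the positive root of
\begin{equation}\label{eq:rho}
\rho^m=1+\rho+\cdots+\rho^{m-2}.
\end{equation}
One has $\rho_3=1.3247\ldots$ and $\rho_4=1.4655\ldots$, and $\rho_m$ increases to the golden ratio.
\item With passes over $B$ in storage order and $n^\alpha$ bits of memory, where $\alpha\in(1,m)$ is not an integer, the optimal order of convergence per pass is $\lfloor\alpha\rfloor$ in the range $\exp(-n^c)\le\epsilon\le1/n$. Order one means that $\Theta(\log_n(1/\epsilon))$ passes are needed. The lower bound holds whatever the method stores.
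\end{enumerate}
Thus, in this range, no acceleration of HOOI or ASI that keeps only a few thin matrices is superlinear in the worst case. On the other hand, products of the kind that these methods already form suffice for superlinear convergence, even to a degenerate or non-isolated global optimum, once they are made wider. Near a nondegenerate maximizer no widening is needed (Theorem~\ref{thm:thin}). Earlier work is discussed further at the ends of Sections~\ref{sec:SSI}, \ref{sec:mul}, and~\ref{sec:pass}.

The paper proceeds as follows. Section~\ref{sec:prelim} lists the known facts that we use. Section~\ref{sec:TD} defines the two cost measures, states the main theorem, and proves two lemmas on the Tucker model. Section~\ref{sec:SSI} presents an iteration whose Gauss-Seidel-type and Jacobi-type versions attain the two optimal orders. Sections~\ref{sec:mul} and~\ref{sec:pass} prove the matching lower bounds, and Section~\ref{sec:conclu} concludes.

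{\bf Notation.}
We set $k=\max_\ell k_\ell$ and, for an integer $p\ge1$,
$$
a_t=1+p+\cdots+p^t.
$$
The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_{\F}$, and the column space $\cR(\cdot)$. For a tuple $X=(X_1,\ldots,X_m)$ of matrices or vectors,
$$
C_\ell(B;X)=\big[B\times_{i\ne\ell}X_i^{\HH}\big]_{\ufd,\ell}.
$$
Given orthogonal projectors $\Pi_1,\ldots,\Pi_m$ and a set $J$ of modes,
\begin{equation}\label{eq:BJ}
B_J=B\times_{i\in J}(I-\Pi_i)\times_{i\notin J}\Pi_i,
\end{equation}
so that $B=\sum_JB_J$ is an orthogonal decomposition. Positive constants $C,c$, and those in $O(\cdot)$, may change from line to line. Unless stated otherwise they depend only on $m$, the $k_\ell$, and $\sigma$.

\section{Preliminaries}\label{sec:prelim}
Everything in this section is known. The matrix $C_\ell(B;X)$ is $B_{\ufd,\ell}$ times the Kronecker product of the conjugates of the $X_i$, $i\ne\ell$. Hence, for any matrix $G$,
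\begin{equation}\label{eq:Cbound}
\|G\,C_\ell(B;X)\|\le\|GB_{\ufd,\ell}\|\prod_{i\ne\ell}\|X_i\|.
\end{equation}
Orthogonal projectors $\Pi,\Pi'$ of equal rank satisfy \cite{stsu:1990}
\begin{equation}\label{eq:proj}
\|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|=\|(I-\Pi')\Pi\|.
\end{equation}
For numbers $b_i,b_i'\in[0,1]$ and nonzero vectors $x,y$,
\begin{equation}\label{eq:elem}
\Big|\prod_ib_i-\prod_ib_i'\Big|\le\sum_i|b_i-b_i'|,\qquad
\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}.
\end{equation}

The Wasserstein distance ${\sf W}_r$ between two laws on a metric space is the infimum of $(\bbE\dist(x,y)^r)^{1/r}$ over their couplings. Matrices carry the Frobenius distance, and $\KL$ denotes relative entropy.

\begin{lemma}[\cite{tala:1996,otvi:2000}]\label{lm:transport}
Let $h\ge4$. Let $\pi$ be either the law of a real matrix, of any size, with independent $N(0,1/h)$ entries, or the Haar law on ${\rm SO}(h)$. Then every law $\pi'$ satisfies ${\sf W}_2(\pi',\pi)^2\le(16/h)\KL(\pi'\|\pi)$.
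\end{lemma}

The Gaussian case is Talagrand's inequality. The Haar case follows from the Otto--Villani theorem and the Bakry--\'Emery criterion, because ${\rm SO}(h)$ has Ricci curvature $(h-2)/4$ in the Frobenius metric \cite{meck:2019}.

\section{Tucker Model and the Cost of Access}\label{sec:TD}
For $P=(P_1,\ldots,P_m)$ with $P_\ell\in\STM{k_\ell}{n}$, the best core in \eqref{eq:hatB} is $T=B\times_1P_1^{\HH}\cdots\times_mP_m^{\HH}$. The error is then $(\|B\|_{\F}^2-f_B(P))^{1/2}$, where $f_B(P)=\|T\|_{\F}^2$. We denote by $\exc(P)$ the {\em excess\/} of this error over its global minimum. Every maximizer of $f_B$ satisfies the KKT condition \cite[Section~3]{liwy:2026}, which we write as
\begin{equation}\label{eq:KKT}
C_\ell(B;P)\,T_{\ufd,\ell}^{\HH}=P_\ell\,T_{\ufd,\ell}T_{\ufd,\ell}^{\HH}\quad\mbox{for $1\le\ell\le m$}.
\end{equation}

For $0<\sigma\le1$, let $\cB(n,\sigma)$ consist of all $B$ with $\|B\|_{\F}\le1$ that have a best approximation whose unfoldings have no singular value in $(0,\sigma)$. This is a quantitative form of the rank condition used for ASI in \cite{liwy:2026}, except that an exactly rank-deficient core is allowed. Every $B$ with $\|B\|_{\F}\le1$ lies in $\cB(n,\sigma)$ for some $\sigma$.

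The core size is {\em admissible\/} if some $T_0\in\bbR^{k_1\times\cdots\times k_m}$ has unfoldings of full row rank. This is equivalent to $k_\ell\le\prod_{i\ne\ell}k_i$ for all $\ell$ \cite{cakl:2011}. In that case we fix such a $T_0$ with $\|T_0\|_{\F}=1/2$, and let $2\sigma_0$ be the smallest singular value among its unfoldings.

A randomized method is {\em $\epsilon$-accurate\/} if, for every $B\in\cB(n,\sigma)$, it returns $P$ with $\exc(P)\le\epsilon$ with probability at least $3/4$. There are two ways to charge it.
\begin{enumerate}[(i)]
\item {\em Mode-multiplications.} The method repeatedly chooses a mode $\ell$ and a matrix $Q$ with at most $K$ columns, and receives $B\times_\ell Q^{\HH}$. We call $K$ the width. Each choice may depend on all earlier answers, and memory is unlimited. Let $t_{\rm mul}(\epsilon,K)$ be the least $t$ such that for every $n$ some $\epsilon$-accurate method uses at most $t$ multiplications.
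\item {\em Passes.} In each pass the entries of $B$ are read in one fixed order in which the last subscript never decreases, such as column-major order. The method has a state of $S$ bits. The next state is an arbitrary measurable function of the state, the exact entry, its position, the pass number, and a free random string. The output depends on the final state and the random string. Let $t_{\rm pass}(\epsilon,n,S)\ge1$ be the least number of passes of an $\epsilon$-accurate method.
\end{enumerate}
One update of a factor in HOOI or ASI needs one multiplication of width $k$, or one pass during which $O(n)$ numbers are kept.

\begin{theorem}\label{thm:main}
Let $m\ge3$, let the core size be admissible, and let $0<\sigma\le\sigma_0$.
\begin{enumerate}[{\rm (a)}]
\item There are constants $C,d$ such that, whenever $0<\epsilon\le1/3$ and $C\log^d(1/\epsilon)\le K\le1/\epsilon$,
$$
\big|t_{\rm mul}(\epsilon,K)-\log_\rho\log_K(1/\epsilon)\big|\le C.
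$$
\item Let $p<\alpha<p+1\le m$ with an integer $p\ge1$. There are constants $C,c$, depending also on $\alpha$, such that, whenever $n\ge C$ and $\exp(-n^c)\le\epsilon\le1/n$, the number $t=t_{\rm pass}(\epsilon,n,\lfloor n^\alpha\rfloor)$ satisfies
\begin{align*}
C^{-1}\log_n(1/\epsilon)\le t\le C\log_n(1/\epsilon)&\qquad\mbox{if $p=1$},\\
\big|t-\log_p\log_n(1/\epsilon)\big|\le C&\qquad\mbox{if $p\ge2$}.
\end{align*}
\end{enumerate}
The upper bounds hold for every core size and every $0<\sigma\le1$.
\end{theorem}

The proofs of (a) and (b) are completed in Sections~\ref{sec:mul} and~\ref{sec:pass}. The upper bounds start from a polynomial form of the KKT condition.

\begin{lemma}\label{lm:fixed}
Let $B\in\cB(n,\sigma)$ and let $\what B$ be a best approximation as in the definition of the class. There are $X_\ell\in\bbC^{n\times k_\ell}$ and matrices $F_\ell$ with $\|F_\ell\|\le1/\sigma$ such that $X_\ell X_\ell^{\HH}$ is the orthogonal projector onto $\cR(\what B_{\ufd,\ell})$ and
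\begin{equation}\label{eq:fixed}
X_\ell=C_\ell(B;X)F_\ell\quad\mbox{for $1\le\ell\le m$}.
\end{equation}
\end{lemma}

\begin{proof}
If $\what B=0$, take all matrices to be zero. Otherwise let $r_\ell\le k_\ell$ be the rank of $\what B_{\ufd,\ell}$. Then $\what B$ is also a best approximation for the core size $r_1\times\cdots\times r_m$. For that size each $T_{\ufd,\ell}$ has full row rank and singular values at least $\sigma$, so \eqref{eq:KKT} gives $P_\ell=C_\ell(B;P)T_{\ufd,\ell}^\dagger$. Pad $P_\ell$ with zero columns, and the pseudoinverse with zero rows and columns.
\end{proof}

Both lower bounds use the next lemma, which reduces an admissible core size to rank one. Let $e_0$ be the first coordinate vector. For a tensor $A$ with mode sizes at most $n/k$, let $A\boxtimes T_0$ be the Kronecker product, padded with zeros to size $n\times\cdots\times n$. Its entry at $((i_1,j_1),\ldots,(i_m,j_m))$ is $A_{i_1\cdots i_m}(T_0)_{j_1\cdots j_m}$, and pairs are ordered lexicographically.

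\begin{lemma}\label{lm:plant}
There is a constant $\delta_0>0$ with the following property. Let $A$ be real with $\|A-e_0^{\otimes m}\|_{\F}\le\delta_0$, and let $B=A\boxtimes T_0$. Then $A$ has a unique best real rank-one approximation $\lambda x_1\otimes\cdots\otimes x_m$, which can be scaled so that $x_\ell=e_0+z_\ell$ with $z_\ell\perp e_0$. Moreover:
\begin{enumerate}[{\rm (a)}]
\item $\|z_\ell\|\le1$ and $C_\ell(A;x)=\mu_\ell x_\ell$ with $0.9\le\mu_\ell\le1.1$.
\item $B\in\cB(n,\sigma_0)$. With $\Pi_\ell=(x_\ell x_\ell^{\T}/\|x_\ell\|^2)\otimes I_{k_\ell}$, every $P$ satisfies
$$
\max f_B-f_B(P)\ge\tfrac12\sigma_0^2\,\|P_\ell P_\ell^{\HH}-\Pi_\ell\|^2\quad\mbox{for $1\le\ell\le m$}.
$$
\item A real vector $\what x$, determined by $P$ alone, satisfies
$\big\|\what x-x_1/\|x_1\|^2\big\|\le2\sqrt{\exc(P)}/\sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any best real rank-one approximation $A_1$ is within $2\delta_0$ of $e_0^{\otimes m}$. It can therefore be scaled as stated, with $|\lambda-1|\le2\delta_0$ and $\lambda\|z_\ell\|\le2\delta_0$. The normal equations are $C_\ell(A-A_1;x)=0$. They give (a) with $\mu_\ell=\lambda\prod_{i\ne\ell}\|x_i\|^2$, if $\delta_0$ is small.

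Let $\what B=A_1\boxtimes T_0$ and $N=B-\what B$. Then $\|B\|_{\F}\le1$ and $\|N\|_{\F}\le\delta_0/2$. The matrix $\what B_{\ufd,\ell}$ has range $\cR(\Pi_\ell)$ and nonzero singular values at least $\sigma_0$. In the notation \eqref{eq:BJ}, the normal equations say that $N_J=0$ for $|J|\le1$.

Given $P$, let $Z=B\times_1P_1P_1^{\HH}\cdots\times_mP_mP_m^{\HH}$ and $\Delta=\|Z-\what B\|_{\F}$. By \eqref{eq:proj},
\begin{equation}\label{eq:plant1}
\sigma_0\|P_iP_i^{\HH}-\Pi_i\|\le\|(I-P_iP_i^{\HH})\what B_{\ufd,i}\|_{\F}\le\Delta.
\end{equation}
If $J$ contains two modes $i\ne j$, then $\what B_J=0$ and
$$
\|Z_J\|_{\F}\le\|(I-\Pi_i)P_i\|\,\|Z\times_j(I-\Pi_j)\|_{\F}\le\Delta^2/\sigma_0.
$$
Hence, for $\delta_0\le\sigma_0/2^{m+1}$,
$$
\|B-Z\|_{\F}^2-\|N\|_{\F}^2=\Delta^2-2\,{\rm Re}\sum_{|J|\ge2}\langle N_J,Z_J\rangle\ge\Delta^2/2.
$$
So $\what B$ is the unique best approximation of $B$, and $A_1$ is unique as well. Together with \eqref{eq:plant1} this proves (b).

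Since all errors are at most $1$, we have $\max f_B-f_B(P)\le2\exc(P)$. Let $e$ be a coordinate vector of $\bbR^{k_1}$. Then $\Pi_1(e_0\otimes e)=(x_1/\|x_1\|^2)\otimes e$, and (c) holds with $\what x={\rm Re}\,(I\otimes e^{\T})P_1P_1^{\HH}(e_0\otimes e)$.
\end{proof}

\section{Surrogate Subspace Iteration (SSI)}\label{sec:SSI}
HOOI and ASI improve one candidate solution. The iteration below improves subspaces that approximately contain {\em all\/} solutions of \eqref{eq:fixed} with $\|X_\ell\|\le1$ and $\|F_\ell\|\le1/\sigma$, and chooses among them only at the end. This is why neither local maxima nor degenerate Hessians slow it down.

\subsection{The algorithm}
Fix $1\le p\le m-1$. Let $\cV_1,\ldots,\cV_m\subseteq\bbC^n$ be subspaces, with orthonormal basis matrices $Q_\ell$ and projectors $\Pi_\ell$. The {\em surrogate\/} of $B$ is
\begin{equation}\label{eq:M}
M=\sum_{|J|\le p}B_J.
\end{equation}
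It is determined by the products
\begin{equation}\label{eq:prods}
B\times_{i\notin J}Q_i^{\HH}\quad\mbox{for $|J|=p$}.
\end{equation}
For $p=m-1$ these are the $m$ single products $B\times_\ell Q_\ell^{\HH}$.

Set
\begin{equation}\label{eq:params}
q=\big\lceil(m4^{m+1}/\sigma)^2\big\rceil,\quad d=2m(qk+k^m),\quad
D=\Big\lfloor\frac{(K/(2k))^{1/d}-1}m\Big\rfloor.
\end{equation}
The algorithm first chooses orthonormal matrices $U_\ell$ with at most $q$ columns. Consider parameters $\theta=(W_\ell,F_\ell)_{\ell=1}^m$, where $W_\ell\in\bbC^{n\times k_\ell}$ has its columns in $\cR(U_\ell)$ and $F_\ell$ has the size it has in \eqref{eq:fixed}. They form a real vector space of dimension at most $d$. Define
$$
\Phi_\ell(X)=(I-U_\ell U_\ell^{\HH})\,C_\ell(M;X)F_\ell,
$$
which is real-multilinear in the $X_i$ with $i\ne\ell$. We expand the solution of $X_\ell=W_\ell+\Phi_\ell(X)$ by the recursion
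\begin{equation}\label{eq:series}
X_\ell^{[0]}=W_\ell,\qquad
X_\ell^{[r+1]}=\sum_{\sum_{i\ne\ell}r_i=r}\Phi_\ell\big((X_i^{[r_i]})_{i\ne\ell}\big).
\end{equation}
By induction, $X_\ell^{[r]}$ is a polynomial of degree at most $r(m-1)+1$ in the real coordinates of $\theta$. Let $\cK_\ell(M)$ be the span of the columns of all coefficients of the polynomial $\sum_{r\le D}X_\ell^{[r]}$. For $D\ge1$,
$$
\dim\cK_\ell(M)\le k(mD+1)^d\le K/2.
$$

\begin{algorithm}[t]
\caption{SSI: the surrogate subspace iteration for TD.}\label{alg:SSI}
\begin{algorithmic}[1]
\REQUIRE $B$, the core size, $\sigma$, the width $K$, and a version: Gauss-Seidel-type ($p=m-1$) or Jacobi-type (any $1\le p\le m-1$);
\ENSURE an approximate global maximizer $P$ of $f_B$.
\STATE let $K_1=\lfloor K/2\rfloor$, and draw independent uniform tuples $\omega^{(1)},\ldots,\omega^{(K_1)}\in(\{\pm1\}^n)^m$;
\STATE for each $\ell$, form $Y_\ell=K_1^{-1/2}[C_\ell(B;\omega^{(1)}),\ldots,C_\ell(B;\omega^{(K_1)})]$, and let $U_\ell$ hold its top $\min\{q,{\rm rank}\,Y_\ell\}$ left singular vectors;
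\STATE set $\cV_\ell=\cR(Y_\ell)$ for each $\ell$, and compute the products \eqref{eq:prods};
\WHILE{accesses to $B$ remain}
\STATE with $M$ as in \eqref{eq:M}, replace $\cV_\ell$ by $\cR(Y_\ell)+\cK_\ell(M)$, either for the next $\ell$ in cyclic order (Gauss-Seidel-type) or for all $\ell$ at once (Jacobi-type);
\STATE recompute those products \eqref{eq:prods} that have changed;
\ENDWHILE
\RETURN factors $P_\ell\in\STM{k_\ell}{n}$ of a best approximation of $B_\emptyset$ within $\cV_1\otimes\cdots\otimes\cV_m$.
\end{algorithmic}
\end{algorithm}

The method is stated in Algorithm~\ref{alg:SSI}. We add three comments.
\begin{enumerate}[(i)]
\item Line 2 takes one pass, or two multiplications of width $K_1$. Multiplying in mode 1 by the sign vectors of that mode determines $Y_\ell$ for $\ell\ne1$, and multiplying in mode 2 determines $Y_1$.
\item Always $\dim\cV_\ell\le K$. Lines 3 and 6 take $m$ multiplications and one multiplication, respectively, in the Gauss-Seidel-type version. They take one pass each in the Jacobi-type version.
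\item The last line is a global Tucker problem for $B\times_1Q_1^{\HH}\cdots\times_mQ_m^{\HH}$, which is known from \eqref{eq:prods}. It has at most $K^m$ entries and needs no further access to $B$. We make no claim about the arithmetic needed to solve it.
\end{enumerate}

\subsection{Convergence analysis}
\begin{lemma}\label{lm:series}
Suppose that, for all $\ell$,
\begin{equation}\label{eq:tail}
\|(I-U_\ell U_\ell^{\HH})M_{\ufd,\ell}\|\le\frac\sigma{m2^m},
\end{equation}
$\|W_\ell\|\le1$, and $\|F_\ell\|\le1/\sigma$. If $\|X_\ell\|\le1$ and $\|X_\ell-W_\ell-\Phi_\ell(X)\|\le\eta$ for all $\ell$, then each $X_\ell$ is within $2\eta+2^{-D}$, in spectral norm, of a matrix whose columns lie in $\cK_\ell(M)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Cbound}, $\|\Phi_\ell(Z)\|\le\beta\prod_{i\ne\ell}\|Z_i\|$ with $\beta=1/(m2^m)$. Let $\chi_j=\sum_{r\le j}2^r\max_\ell\|X_\ell^{[r]}\|$. Then $\chi_0\le1$, and \eqref{eq:series} gives $\chi_{j+1}\le1+2\beta\chi_j^{m-1}$. Hence $\chi_j\le2$ for all $j$.

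The series $\wtd X_\ell=\sum_rX_\ell^{[r]}$ therefore converges absolutely. Its sum has norm at most $2$ and solves $\wtd X_\ell=W_\ell+\Phi_\ell(\wtd X)$, and its terms with $r>D$ have total norm at most $2^{-D}$. On the set $\max_\ell\|Z_\ell\|\le2$, the map $\Phi$ has Lipschitz constant at most $(m-1)2^{m-2}\beta\le1/2$. Thus $\max_\ell\|X_\ell-\wtd X_\ell\|\le2\eta$, and the truncated series is the required matrix.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\sigma\le1$. There is a constant $K_0$ such that, for $K\ge K_0$, $n\ge2$, and $B\in\cB(n,\sigma)$, the following hold with probability at least $3/4$.
\begin{enumerate}[{\rm (a)}]
\item After $t\ge m+2$ multiplications, the Gauss-Seidel-type version returns $P$ with
$$
\exc(P)\le m\big(K^{-\rho^{t-2m-1}/8}+2^{3-D}\big).
$$
\item After $t\ge2$ passes, the Jacobi-type version, run with a state of $O(tn^pK^m\log n)$ bits, returns $P$ with
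$$
\exc(P)\le m\big(K^{-a_{t-2}/8}+2^{3-D}\big).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=K^{-1/8}$ and $\tau=\sigma2^{-D-1}$. We enlarge $K_0$ as needed, noting that $\tau$ decays faster than any power of $K$. For the sake of (b), we allow the computed $Y_\ell$, $M$, and $B_\emptyset$ to have errors of Frobenius norm at most $\tau$.

{\em Initialization.} For independent signs $\omega_i$ and vectors $b_i$, one has $\bbE\|\sum\omega_ib_i\|^4\le3(\sum\|b_i\|^2)^2$. Applying this mode by mode to $y=C_\ell(B;\omega^{(1)})$ gives $\bbE\|y\|^4\le3^{m-1}$. Also $\bbE\,yy^{\HH}=G_\ell:=B_{\ufd,\ell}B_{\ufd,\ell}^{\HH}$. The exact $Y_\ell$ therefore satisfies $\bbE\|Y_\ell Y_\ell^{\HH}-G_\ell\|_{\F}^2\le3^{m-1}/K_1$. By Markov's inequality, with probability at least $3/4$ the computed matrices satisfy
$$
\|Y_\ell Y_\ell^{\HH}-G_\ell\|\le K^{-1/3}\quad\mbox{for all $\ell$}.
$$
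We work on this event. At all times $\cV_\ell\supseteq\cR(Y_\ell)\supseteq\cR(U_\ell)$, and the trace of $G_\ell$ is at most $1$. With Weyl's inequality we get
\begin{equation}\label{eq:init}
\|(I-\Pi_\ell)B_{\ufd,\ell}\|\le K^{-1/6},\qquad
\|(I-U_\ell U_\ell^{\HH})B_{\ufd,\ell}\|^2\le\frac1{q+1}+2K^{-1/3}\le\frac2q.
\end{equation}
Since $\Pi_\ell$ commutes with $U_\ell U_\ell^{\HH}$, the left side of \eqref{eq:tail} is at most $2^m\sqrt{2/q}+\tau$. So \eqref{eq:tail} holds for every surrogate, by the choice of $q$.

{\em One update.} Take $\what B$, $X$, and $F_\ell$ from Lemma~\ref{lm:fixed}, and let $W_\ell=U_\ell U_\ell^{\HH}X_\ell$. For the current subspaces define
$$
s_\ell=\|(I-\Pi_\ell)X_\ell\|,\qquad u=\max_{|J|=p}\prod_{i\in J}s_i.
$$
By \eqref{eq:fixed}, \eqref{eq:Cbound}, and \eqref{eq:init}, always $s_\ell\le K^{-1/6}/\sigma\le\gamma$. Let $|J|>p$. If $\ell\in J$, then
$$
\|C_\ell(B_J;X)\|\le K^{-1/6}\prod_{i\in J\setminus\{\ell\}}s_i\le K^{-1/6}u.
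$$
If $\ell\notin J$, then $\|C_\ell(B_J;X)\|\le\prod_{i\in J}s_i\le K^{-1/6}u/\sigma$. By \eqref{eq:fixed},
$$
X_\ell-W_\ell-\Phi_\ell(X)=(I-U_\ell U_\ell^{\HH})\,C_\ell(B-M;X)F_\ell,
$$
and so this matrix has norm at most $\eta=2^mK^{-1/6}u/\sigma^2+\tau/\sigma$. Lemma~\ref{lm:series} shows that a subspace produced at Line 5 has
\begin{equation}\label{eq:step}
s_\ell^{\rm new}\le\gamma u+2^{1-D}.
\end{equation}
Suppose that $s_i\le b_i+2^{2-D}$ for all $i$, with $b_i\in[0,1]$. Then \eqref{eq:step}, \eqref{eq:elem}, and $m\gamma\le1/2$ give
\begin{equation}\label{eq:step2}
s_\ell^{\rm new}\le\gamma\max_{|J|=p}\prod_{i\in J}b_i+2^{2-D}.
\end{equation}

{\em The output.} The projection of $\what B$ onto $\cV_1\otimes\cdots\otimes\cV_m$ has the form \eqref{eq:hatB} and is within $\sum_\ell s_\ell$ of $\what B$. For tensors in that space, the squared distances to $B$ and to $B_\emptyset$ differ by a constant. An error $\tau$ in $B_\emptyset$ amounts to an error $\tau$ in $B$. Consequently
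\begin{equation}\label{eq:out}
\exc(P)\le\sum_\ell s_\ell+2\tau.
\end{equation}

For (a), number the subspaces $j=1,2,\ldots$ in order of creation, the first $m$ coming from Line 3. We claim that the $j$th has error at most $\gamma^{\rho^{j-m}}+2^{2-D}$. This is true for $j\le m$. For $j>m$, the subspaces in use when the $j$th is made are those numbered $j-m,\ldots,j-1$. The maximum in \eqref{eq:step2} comes from the $m-1$ oldest, and its exponent is
$$
\rho^{j-2m}(1+\rho+\cdots+\rho^{m-2})=\rho^{j-m}.
$$
This proves the claim. After $t$ multiplications the oldest subspace in use has number $t-m-1$, and \eqref{eq:out} gives (a).

For (b), $a_{j+1}=1+pa_j$ and \eqref{eq:step2} give $s_\ell\le\gamma^{a_j}+2^{2-D}$ after $j$ updates, that is, after $j+2$ passes. It remains to count bits. Every entry of $Y_\ell$ or of a product \eqref{eq:prods} is a linear combination of the entries of $B$ with coefficients of modulus at most $1$. Accumulating it in fixed point with $O(D+\log n)$ bits keeps the total errors below $\tau$. Each pass produces $O(n^pK^{m-p})$ such numbers, and we keep those of all passes. The matrices $U_\ell$ and $Q_\ell$ are functions of the numbers kept, so they need not be part of the state. Since $D\le K$, the stated bound follows.
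\end{proof}

\subsection{Thin products near a nondegenerate maximizer}
The width required by \eqref{eq:params} is very large. Near a nondegenerate maximizer, the order $\rho$ is already attained with the products $B\times_\ell P_\ell^{\HH}$ that HOOI and ASI form. Around a local maximizer $P_*$ of $f_B$ we use the coordinates
$$
P_\ell(Z)=(P_{*\ell}+Z_\ell)(I+Z_\ell^{\HH}Z_\ell)^{-1/2},\qquad P_{*\ell}^{\HH}Z_\ell=0,
$$
with the Frobenius norm on $Z=(Z_1,\ldots,Z_m)$.

\begin{theorem}\label{thm:thin}
Let $\|B\|_{\F}\le1$, and let the Hessian of $f_B(P(Z))$ at $Z=0$ be at most $-\kappa I$, with $\kappa>0$. There are $\delta,\delta'>0$, depending only on $m$, $k$, and $\kappa$, with the following property. Start from $Q_\ell\in\STM{k_\ell}{n}$ with $\|(I-Q_\ell Q_\ell^{\HH})P_{*\ell}\|\le\delta'$. Repeatedly maximize $f_M(P(Z))$ over $\|Z\|_{\F}\le\delta$, with $M$ from \eqref{eq:M} for $p=m-1$, and replace one $Q_\ell$, in cyclic order, by the $\ell$th factor of the maximizer. Then each maximizer is unique and interior, and the $j$th replacement satisfies
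$$
\|(I-Q_\ell Q_\ell^{\HH})P_{*\ell}\|\le2^{-\rho^j}.
$$
\end{theorem}

\begin{proof}
Constants here depend only on $m$, $k$, and $\kappa$. The derivatives of $P(Z)$ and of the core $T(Z)$ up to order three are bounded near $Z=0$, independently of $n$. We have $f_M=\|T(Z)-R(Z)\|_{\F}^2$, where
$$
R(Z)=B\times_{i=1}^m\big[(I-\Pi_i)P_i(Z)\big]^{\HH}.
$$
Let $s_i=\|(I-\Pi_i)P_{*i}\|\le\delta$ and $u=\max_j\prod_{i\ne j}s_i$. On the ball $\|Z\|_{\F}\le\delta$ each bracketed factor is $O(\delta)$. Since $m\ge3$, $R$ and its first two derivatives are $O(\delta)$ there. At $Z=0$, $R$ and its first derivative are $O(u)$.

For small $\delta$, the Hessian of $f_M$ is therefore at most $-\kappa I/2$ on the ball, and the gradient at $0$ is $O(u)=O(\delta^2)$. The maximizer is unique and interior, and $s_\ell^{\rm new}\le\|Z\|_{\F}\le C_0u$ for a constant $C_0\ge1$. Thus $C_0s_\ell^{\rm new}\le\max_j\prod_{i\ne j}(C_0s_i)$. Take $\delta'=\min\{\delta,1/(2C_0)\}$ and repeat the induction of Theorem~\ref{thm:upper}(a).
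\end{proof}

Each step costs one multiplication of width at most $k$, or $O(n^m)$ flops. The surrogate need not be formed: $C_\ell(M;P)$ can be evaluated from the $m$ stored products in $O(n^{m-1})$ flops.

\begin{remark}
Truncating a multilinear expansion in order to avoid accesses to $B$ is the idea of the pairwise perturbation method of Ma and Solomonik \cite{maso:2022}, which corresponds to $p=2$ with thin factors and approximates HOOI sweeps. Newton-type methods \cite{elsa:2009,iavd:2011} converge superlinearly near a nondegenerate maximizer. If the Hessian is obtained from three products, Newton's method has order $2^{1/3}=1.2599\ldots<\rho_3$ per multiplication. Sketching gives errors within a constant factor of the optimum in one or two passes \cite{sglt:2020}, and errors within a factor $1+\epsilon$ with sketch sizes polynomial in $1/\epsilon$ \cite{sowz:2019,mawz:2024}. The splitting behind Lemma~\ref{lm:series} is a Lyapunov--Schmidt reduction, and approximating an analytic family by the span of its Taylor coefficients is standard in model reduction \cite{code:2015}. The step taken here is to treat the $F_\ell$ as free parameters, so that the remaining equation is always a contraction, and to refine the whole family of its solutions from successive surrogates.
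\end{remark}

\section{Lower Bound for Mode-Multiplications}\label{sec:mul}
We show that the recursion \eqref{eq:step}, with $p=m-1$, also holds in reverse for every method, up to a polynomial factor.

\begin{theorem}\label{thm:lower-mul}
Let $m\ge3$ and let the core size be admissible. There is a constant $C$ such that, for all $t\ge0$ and $K\ge1$, there is a random real tensor $B$ with $n=O((t+1)K)$ and the following property. For every method that uses $t$ multiplications of width $K$, with probability at least $9/10$,
$$
B\in\cB(n,\sigma_0)\quad\mbox{and}\quad\exc(P)\ge\big((t+2)K\big)^{-C\rho^t}.
$$
\end{theorem}

\begin{proof}
By conditioning on its random choices, we may assume that the method is deterministic. Let $h=C_1(t+1)K$ with a large integer constant $C_1$, and let $\nu=h^{-m-2}$.

{\em The tensor.} Each mode of $A$ is $\bbR e_0\oplus\bbR^h$. For a tensor $G$ over $\bbR^h$, write $[G]_J$ for $G$ placed in the modes $J$, with $e_0$ in all other modes. Fix a unit vector $b\in\bbR^h$, and let $E\in(\bbR^h)^{\otimes m}$ have independent centered normal entries of standard deviation $\nu h^{-m}$. Define
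$$
A=e_0^{\otimes m}+\nu\sum_i[b]_i+\nu\sum_{i<j}[I_h]_{ij}+E,\qquad B=A\boxtimes T_0,\qquad n=k(h+1).
$$
By Markov's inequality, $\|E\|_{\F}\le\nu$ except with probability $h^{-m}$. For every $E$ with $\|E\|_{\F}\le\nu$, Lemma~\ref{lm:plant} applies and defines $z=z(E)\in(\bbR^h)^m$. Its item (a) reads
\begin{equation}\label{eq:star}
\mu_\ell z_\ell=\nu b+\nu\sum_{i\ne\ell}z_i+C_\ell(E;z),\qquad
\mu_\ell=1+\nu\sum_{i\ne\ell}b^{\T}z_i+\nu\sum_{i<j,\ i,j\ne\ell}z_i^{\T}z_j.
\end{equation}
It follows that $z_\ell=O(\nu)$, and then that $z_\ell=\nu b+O(\nu^2)$ and $\mu_\ell=1+O(\nu^2)$.

{\em What the method knows.} A complex multiplication of $B$ of width $K$ is determined by a real multiplication of $E$, in the same mode, of width $2kK$. We give the method the latter. We also regard the $\bbR^h$-part of the vector $\what x$ of Lemma~\ref{lm:plant}(c) as a query number $t+1$ in mode 1.

Fix a time. Let $\cV_i\subseteq\bbR^h$ be the span of the vectors queried so far in mode $i$, with projector $\Pi_i$, and set
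$$
R=E\times_{i=1}^m(I-\Pi_i),\quad\wtd E=E-R,\quad s_i=\|(I-\Pi_i)z_i\|,\quad u=\max_j\prod_{i\ne j}s_i.
$$
The history determines $\wtd E$. Given the history, $R$ is an isotropic Gaussian on $\bigotimes_i\cV_i^\perp$ with the original variance. This follows by induction, since each query reveals the projection of $R$ onto a subspace determined by the history.

{\em One query.} Let the next query be in mode $\ell$. We claim that, outside an event of probability at most $1/h$, $\|E\|_{\F}\le\nu$ implies
\begin{equation}\label{eq:reverse}
s_\ell^{\rm new}\ge\nu^3u.
\end{equation}
As $\|\wtd E\|_{\F}\le\|E\|_{\F}$, only histories with $\|\wtd E\|_{\F}\le\nu$ matter. Such a history determines
$$
\wtd z=z(\wtd E),\qquad y_i=(I-\Pi_i)\wtd z_i,\qquad\wtd u=\max_j\prod_{i\ne j}\|y_i\|.
$$
Suppose $\|E\|_{\F}\le\nu$ and let $\Delta=\max_i\|z_i-\wtd z_i\|$. On vectors of norm $O(\nu)$, the maps $z\mapsto(\mu_j(z)-1)z_j$ and $z\mapsto C_j(E;z)$ have Lipschitz constant $O(\nu^2)$, since $m\ge3$. Subtracting the two versions of \eqref{eq:star} gives
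$$
(z_j-\wtd z_j)-\nu\sum_{i\ne j}(z_i-\wtd z_i)=C_j(R;\wtd z)+O(\nu^2\Delta)\quad\mbox{for $1\le j\le m$}.
$$
Here $\|C_j(R;\wtd z)\|=\|C_j(R;y)\|\le\nu\wtd u$. Hence $\Delta\le2\nu\wtd u$, and $u\le\wtd u+m\Delta\le2\wtd u$ by \eqref{eq:elem}. Let $\Xi$ be the inverse of the $m\times m$ matrix with diagonal entries $1$ and off-diagonal entries $-\nu$. By the Neumann series its entries lie in $[\nu,2]$, and
\begin{equation}\label{eq:lin}
z_\ell-\wtd z_\ell=\sum_j\Xi_{\ell j}\,C_j(R;y)+O(\nu^3\wtd u).
\end{equation}

Choose, from the history, a unit vector $w\in\bbR^h$ orthogonal to all $\wtd z_i$ and to all queried vectors, including those of the next query. This is possible because $h>m+2kK(t+1)$. Then $s_\ell^{\rm new}\ge|w^{\T}(z_\ell-\wtd z_\ell)|$. Moreover,
$$
w^{\T}C_j(R;y)=\langle R,\,y_1\otimes\cdots\otimes y_{j-1}\otimes w\otimes y_{j+1}\otimes\cdots\otimes y_m\rangle.
$$
These $m$ rank-one tensors lie in $\bigotimes_i\cV_i^\perp$, and they are mutually orthogonal because $w\perp y_j$. Given the history alone, $\sum_j\Xi_{\ell j}w^{\T}C_j(R;y)$ is therefore a centered normal variable with standard deviation at least $\nu^2h^{-m}\wtd u$. Except with probability $1/h$, its modulus is at least $\nu^2h^{-m-1}\wtd u=h\nu^3\wtd u$. By \eqref{eq:lin}, $s_\ell^{\rm new}\ge(h-O(1))\nu^3\wtd u\ge\nu^3u$, which is \eqref{eq:reverse}.

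{\em Any order of modes.} With probability at least $1-h^{-m}-(t+1)/h\ge9/10$, we have $\|E\|_{\F}\le\nu$ and \eqref{eq:reverse} for all $t+1$ queries. We claim that then, after $j$ queries, the modes can be listed as $\ell_0,\ldots,\ell_{m-1}$ so that
$$
\nu^3s_{\ell_i}\ge\nu^{5\rho^{j+i}}\quad\mbox{for $0\le i\le m-1$}.
$$
For $j=0$ this holds because $s_i=\|z_i\|\ge\nu^2$. If the next query is in mode $\ell$, then \eqref{eq:reverse}, $m\ge3$, and \eqref{eq:rho} give
$$
\nu^3s_\ell^{\rm new}\ge\prod_{i=0}^{m-2}(\nu^3s_{\ell_i})\ge\nu^{5\rho^{j+m}}.
$$
Move $\ell$ to the end of the list. Every other mode keeps its $s_i$ and moves forward by at most one place, so the claim holds for $j+1$.

The last query yields $s_1\ge\nu^{5\rho^{t+m}}$, whereas Lemma~\ref{lm:plant}(c) gives $s_1\le4\sqrt{\exc(P)}/\sigma_0$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
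Take $d$ from \eqref{eq:params}. For large $C$, the hypothesis on $K$ gives $K\ge K_0$, $\epsilon\le1/(2m)$, and $m2^{3-D}\le\epsilon/2$. By Theorem~\ref{thm:upper}(a), it suffices that $\rho^{t-2m-1}\ge16\log_K(1/\epsilon)$.

Conversely, let an $\epsilon$-accurate method use $t\le\log_\rho\log_K(1/\epsilon)$ multiplications. Then $t+2\le K$. On the tensor of Theorem~\ref{thm:lower-mul} the method has $\exc(P)\le\epsilon$ with probability at least $\frac9{10}\cdot\frac34>\frac1{10}$. Hence $\epsilon\ge K^{-2C\rho^t}$, that is, $t\ge\log_\rho\log_K(1/\epsilon)-O(1)$.
\end{proof}

\begin{remark}
The hard tensors are nearly of exact Tucker form. By Lemma~\ref{lm:plant}(b) they are uniformly nondegenerate, and $e_0\otimes I_{k_\ell}$ is a known initial guess with error $O(\nu)$. Taking $K=k$, we see that no method satisfies the bound of Theorem~\ref{thm:thin} with a larger $\rho$ and constants independent of $n$. The size $n$ has to grow with $t$, because $\lceil n/K\rceil$ multiplications reveal $B$. Asking for the best order per evaluation goes back to Traub and Kung \cite{kutr:1974}. Conditioning a Gaussian instance on adaptive queries is the usual tool for matrix-vector lower bounds \cite{sier:2018,bhsw:2020}.
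\end{remark}

\section{Lower Bound for Passes}\label{sec:pass}
A method with $S$ bits may store any function of what it has read, so the preceding argument does not apply. Instead we hide a composition of random maps of degree $p$ in the digits of the optimal factors. Each map is too large to store, and one pass advances the composition by only one map.

\begin{theorem}\label{thm:lower-pass}
Let the core size be admissible and let $1\le p\le m-1$. There is a constant $C$ such that, whenever $t\ge1$ and $1\le S\le n^{p+1}/a_t^C$, there is a random real tensor $B$ with the following property. For every method with $t$ passes and $S$ bits, with probability at least $9/10$,
$$
B\in\cB(n,\sigma_0)\quad\mbox{and}\quad\exc(P)\ge n^{-Ca_t}.
$$
\end{theorem}

\subsection{Composing random multilinear maps}
Let $\Sigma$ be the product of $p$ unit spheres of $\bbR^h$, with uniform law $\cU$ and metric $\dist(v,v')=\max_i\|v_i-v_i'\|$. Write $\phi(v)=v_1\otimes\cdots\otimes v_p$. Let $E$ be a random matrix made of $p$ stacked blocks $E^1,\ldots,E^p\in\bbR^{h\times h^p}$. Its law $\pi$ has independent $N(0,1/h)$ entries if $p\ge2$, and is the Haar law on ${\rm SO}(h)$ if $p=1$. Define
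$$
\Psi(E,v)=\big(E^i\phi(v)/\|E^i\phi(v)\|\big)_{i=1}^p\in\Sigma.
$$
For each fixed $v$, $\Psi(E,v)$ has law $\cU$.

Call $E$ {\em bounded\/} if $\|E^i\phi(v)\|\le\Lambda$ for all $i$ and all $v\in\Sigma$. Call a pair $(E,v)$ {\em regular\/} if $\|E^i\phi(v)\|\ge1/2$ for all $i$. For a suitable constant $\Lambda$ and large $h$, each property fails with probability at most $1/h$, the second for any fixed $v$. For $p=1$ neither can fail. For $p\ge2$, the first follows from a union bound over $1/(2p+2)$-nets of $p+1$ spheres, and the second from the lower tail of the $\chi^2$ law.

Let $\Gamma=1$ if $p=1$ and $\Gamma=4p\Lambda$ if $p\ge2$. If $E$ is bounded and $(G,u)$ is regular, then
\begin{equation}\label{eq:lip}
\dist\big(\Psi(E,v),\Psi(G,u)\big)\le\Gamma\dist(v,u)+4\|(E-G)\phi(u)\|.
\end{equation}
This follows from orthogonality if $p=1$, and from multilinearity and \eqref{eq:elem} if $p\ge2$.

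Let $L=t+1$, and let $E_1,\ldots,E_L$ be independent with law $\pi$. Fix $v^{(0)}\in\Sigma$ and set $v^{(j)}=\Psi(E_j,v^{(j-1)})$. Suppose that player $j$ knows $E_j$. In each of $t$ rounds the players speak in the order $L,L-1,\ldots,1$, and each writes $S$ bits on a common board.

\begin{lemma}\label{lm:chase}
Let $h$ be large and let $\what v$ be a unit vector determined by the final board. Then
$$
\Pr\big(\|\what v-v_1^{(L)}\|\le1/4\big)\le20L\Gamma^L(\zeta+1/h),\qquad\zeta=4L\sqrt{S/h^{p+1}}.
$$
\end{lemma}

\begin{proof}
We may assume that the players are deterministic. For $j\le t$, let $Z_j$ be the board just before player $j$ speaks in round $j$, and let $Z_L$ be the final board. The inputs that produce a given board form a product set, whose $j$th factor is fixed by the board up to the last message of player $j$. Given a board, the inputs are thus still independent. Let $\pi_j$ be the conditional law of $E_j$ given $Z_j$. We need three facts.
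\begin{enumerate}[(i)]
\item $\pi_1=\pi$, since player 1 has not spoken in $Z_1$.
\item $\pi_{j+1}$ is determined by $Z_j$. Indeed, the last message of player $j+1$ in $Z_{j+1}$ is that of round $j$, and it is already in $Z_j$.
\item $\bbE\KL(\pi_j\|\pi)\le L^2S$. Indeed, on $\{Z_j=z\}$ the law $\pi_j$ is $\pi$ conditioned on a set of measure at least $\Pr(Z_j=z)$. The expectation is therefore at most the entropy of $Z_j$.
\end{enumerate}
Let $\cF_j$ be generated by $Z_j,E_1,\ldots,E_{j-1}$. Given $\cF_j$, the point $v^{(j-1)}$ is known and $E_j$ has law $\pi_j$. Write $\Psi(\pi_j,v^{(j-1)})$ for the resulting conditional law of $v^{(j)}$, and let
$$
\omega_j=\bbE\,{\sf W}_1\big(\Psi(\pi_j,v^{(j-1)}),\cU\big).
$$
By (i), $\omega_1=0$.

To bound $\omega_{j+1}$, condition on $\cF_j$, which fixes $\pi_{j+1}$ by (ii). Let $(v,u)$ be a ${\sf W}_1$-optimal coupling of the conditional law of $v^{(j)}$ with $\cU$. Independently, let $(E,G)$ be a ${\sf W}_2$-optimal coupling of $\pi_{j+1}$ with $\pi$. For every value of $(v,u)$, the pair $(\Psi(E,v),\Psi(G,u))$ couples $\Psi(\pi_{j+1},v)$ with $\cU$. Hence $\omega_{j+1}$ is at most the overall mean distance of this pair.

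Because $\bbE\,\phi(u)\phi(u)^{\T}=h^{-p}I$, the conditional mean of $\|(E-G)\phi(u)\|^2$ is $h^{-p}{\sf W}_2(\pi_{j+1},\pi)^2$. By Lemma~\ref{lm:transport} and (iii), its overall mean is at most $\zeta^2$. The mean of $\pi_{j+1}$ is $\pi$, so the hypotheses of \eqref{eq:lip} fail with overall probability at most $2/h$. As $\Sigma$ has diameter $2$,
$$
\omega_{j+1}\le\Gamma\omega_j+4\zeta+4/h,\qquad\mbox{and so}\qquad\omega_L\le4L\Gamma^L(\zeta+1/h).
$$

Finally, $\psi(v)=\max\{0,\frac12-\|\what v-v_1\|\}$ is $1$-Lipschitz and is determined by $\cF_L$. It vanishes unless $\what v^{\T}v_1\ge7/8$, so its mean under $\cU$ is at most $1/h$ by Chebyshev's inequality. The probability in question is at most $4\,\bbE\psi(v^{(L)})\le4(\omega_L+1/h)$.
\end{proof}

\subsection{Embedding the composition in a Tucker problem}
\begin{proof}[Proof of Theorem~\ref{thm:lower-pass}]
Let $h=\lfloor n/(2kp(L+1))\rfloor$ and $\nu=n^{-m}$. We have $a_t\ge L\ge2$ and $L\Gamma^L\le a_t^{O(1)}$. The hypothesis on $S$ gives $n\ge a_t^{C/m}$ and $\zeta^2=O(L^{p+3}a_t^{-C})$. By taking $C$ large, we may therefore assume that
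\begin{equation}\label{eq:small}
L\Gamma^L(\zeta+1/h+\nu)\quad\mbox{is smaller than any prescribed constant}.
\end{equation}

{\em The tensor.} For $i\le p$, mode $i$ of $A$ has coordinate blocks $\bbR e_0,\cV_{i,0},\ldots,\cV_{i,L}$. Mode $m$ has blocks $\bbR e_0,\cW_L,\ldots,\cW_1$, in this order, with $\cW_j=\cW_{1,j}\oplus\cdots\oplus\cW_{p,j}$. Every $\cV_{i,j}$ and $\cW_{i,j}$ is a copy of $\bbR^h$. Any remaining mode is just $\bbR e_0$. Let $A$ be $e_0^{\otimes m}$ plus $\nu$ times the sum of the following tensors, each with $e_0$ in the modes not mentioned:
\begin{enumerate}[(1)]
\item $v_i^{(0)}$ in $\cV_{i,0}$, for $1\le i\le p$;
\item $E_j$ in $\cV_{1,j-1}\otimes\cdots\otimes\cV_{p,j-1}\otimes\cW_j$, for $1\le j\le L$;
\item $I_h$ in $\cV_{i,j}\otimes\cW_{i,j}$, for $1\le i\le p$ and $1\le j\le L$.
\end{enumerate}
Let $B=A\boxtimes T_0$. The entries of $B$ whose last subscript belongs to $\cW_j$ depend on $E_j$ only, and those whose last subscript belongs to no $\cW_j$ are constants. The players can thus run the method, one round for each pass, by writing its state on the board. The output $P$ is determined by the final board.

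With probability at least $1-2L/h$, every $E_j$ is bounded and every $(E_j,v^{(j-1)})$ is regular. We analyze $A$ on this event. Since $\|A-e_0^{\otimes m}\|_{\F}=O(\nu n^{p/2})$, Lemma~\ref{lm:plant} applies.

{\em The optimal factors.} Let $y_{i,j}$ be the component of $x_i$ in $\cV_{i,j}$, and let $y_j=(y_{1,j},\ldots,y_{p,j})$. Let $w_{i,j}$ and $w_j$ be the components of $x_m$ in $\cW_{i,j}$ and $\cW_j$. Put $w_{i,0}=v_i^{(0)}$ and $w_{L+1}=0$. Lemma~\ref{lm:plant}(a) reads
\begin{subequations}\label{eq:chain}
\begin{alignat}{2}
\mu_iy_{i,j}&=\nu w_{i,j}+\nu g_{i,j}&\quad&\mbox{for $0\le j\le L$},\label{eq:chain-a}\\
\mu_mw_{i,j}&=\nu E_j^i\phi(y_{j-1})+\nu y_{i,j}&&\mbox{for $1\le j\le L$}.\label{eq:chain-b}
\end{alignat}
\end{subequations}
Here $g_{i,L}=0$, and for $j<L$ the vector $g_{i,j}$ is the contraction of $E_{j+1}$ with $w_{j+1}$ and the $y_{i',j}$, $i'\ne i$. Thus $\|g_{i,j}\|\le\sqrt p\,\Lambda\|w_{j+1}\|$.

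We first show that later blocks hardly act back on earlier ones:
\begin{equation}\label{eq:back}
\|w_{j+1}\|\le\min_i\|y_{i,j}\|\quad\mbox{for $0\le j\le L$}.
\end{equation}
This is trivial for $j=L$. If it holds for some $j\ge1$, then \eqref{eq:chain-a} gives $\|y_{i,j}\|\le2\nu\|w_{i,j}\|$. Then \eqref{eq:chain-b} gives $\|w_{i,j}\|\le2\nu\Lambda\xi_{j-1}$, where $\xi_j=\prod_i\|y_{i,j}\|\le\min_i\|y_{i,j}\|$. So \eqref{eq:back} holds for $j-1$.

Let $\what y_j\in\Sigma$ be $y_j$ with its components normalized. Inserting these bounds in \eqref{eq:chain} yields, as long as $\xi_{j-1}>0$,
\begin{equation}\label{eq:forward}
y_{i,0}=\frac\nu{\mu_i}\big(v_i^{(0)}+O(\nu)\big),\qquad
y_{i,j}=\frac{\nu^2\xi_{j-1}}{\mu_i\mu_m}\big(E_j^i\phi(\what y_{j-1})+O(\nu)\big).
\end{equation}
We now go forward in $j$, starting from $\dist(\what y_0,v^{(0)})=O(\nu)$ and $\|y_{i,0}\|\ge\nu^3$. If $\dist(\what y_{j-1},v^{(j-1)})$ is below a small constant, then the last bracket in \eqref{eq:forward} has norm at least $1/4$, by boundedness and regularity. Hence $\|y_{i,j}\|\ge\nu^3\xi_{j-1}$ and, as in \eqref{eq:lip},
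$$
\dist(\what y_j,v^{(j)})\le\Gamma\dist(\what y_{j-1},v^{(j-1)})+O(\nu).
$$
All these distances are $O(L\Gamma^L\nu)$, so by \eqref{eq:small} the induction continues up to $j=L$. We obtain
\begin{equation}\label{eq:end}
\|y_{1,L}\|\ge\nu^{3a_L},\qquad\dist(\what y_L,v^{(L)})\le1/8.
\end{equation}

{\em Decoding.} Let $\what v$ be the normalized component of $\what x$ in $\cV_{1,L}$, or any unit vector if that component is zero. Suppose that $\exc(P)\le(\sigma_0/64)^2\nu^{6a_L}$. By Lemma~\ref{lm:plant}(c) and \eqref{eq:end}, the component approximates $y_{1,L}/\|x_1\|^2$ with relative error at most $1/16$. By \eqref{eq:elem} and \eqref{eq:end}, $\|\what v-v_1^{(L)}\|\le1/4$.

By Lemma~\ref{lm:chase} and \eqref{eq:small}, this last event and the excluded event of probability $2L/h$ together have probability at most $1/10$. Since $a_L\le ma_t$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
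Take $K=\lfloor n^{(\alpha-p)/(m+2)}\rfloor$ in Theorem~\ref{thm:upper}(b). For small $c$ and large $n$, we have $m2^{3-D}\le\epsilon/2$. The least $t$ with $a_{t-2}\ge16\log_K(1/\epsilon)$ then gives $\exc(P)\le\epsilon$. It satisfies $t\le K$, so the state has $O(n^pK^{m+1}\log n)\le\lfloor n^\alpha\rfloor$ bits. Thus $t=t_{\rm pass}$ satisfies $a_t=O(\log_n(1/\epsilon))$.

If this $t$ has $a_t<\log_n(1/\epsilon)\le n^c$, then Theorem~\ref{thm:lower-pass} applies with $S=\lfloor n^\alpha\rfloor$, provided $c$ is small. As in part (a), it gives $\epsilon\ge n^{-Ca_t}$. In all cases $a_t=\Theta(\log_n(1/\epsilon))$. Finally, $a_t=t+1$ if $p=1$, and $p^t\le a_t\le2p^t$ if $p\ge2$.
\end{proof}

\begin{remark}
The round-by-round conditioning in Lemma~\ref{lm:chase} follows the pointer-chasing argument of Nisan and Wigderson \cite{niwi:1993}, a standard source of multi-pass lower bounds \cite{gumc:2008,guon:2016}. Here the pointers are tuples of unit vectors, and a transport inequality takes the place of the usual total variation estimate. Quadratic memory thresholds are known for streaming linear prediction \cite{daks:2019} and for high-accuracy regression from fresh samples \cite{shsv:2019,open:2026}. Dudeja and Hsu \cite{duhs:2024} prove trade-offs among passes, memory, and sample size for tensor PCA, where the difficulty comes from a weak signal. Our tensors are almost exactly of Tucker form, and the difficulty comes from the accuracy alone.
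\end{remark}

\section{Concluding Remarks}\label{sec:conclu}
For a fixed admissible core size and core singular values bounded below, we have determined the best order at which the global optimum of the Tucker problem can be approached, in the ranges of Theorem~\ref{thm:main}. The order is $\rho_m$ per mode-multiplication and $\lfloor\alpha\rfloor$ per pass with $n^\alpha$ bits, for non-integer $\alpha$. The Gauss-Seidel-type and Jacobi-type versions of one iteration attain these two orders. The lower bounds hold for nearly exact, nondegenerate problems with a good initial guess, while the upper bounds need none of these properties.

The global algorithm is a theoretical construction. Its exponent $d$ grows like $\sigma^{-2}$, and we have not bounded the arithmetic of its last step. The thin iteration of Theorem~\ref{thm:thin} avoids the large width and the global solve, but its guarantee is local, and we have not tested it numerically. We leave open the least width that permits global convergence of order $\rho_m$, the case in which $\sigma$ decreases with $n$, and passes that may change their reading order.

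\end{document}
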